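\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Attractors and the Collapse of the Frozen Core across the Critical Line of Random Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the annealed critical line of sparse Random Threshold Networks (RTN) marks a transition in the attractors of the quenched network. We treat synchronous updates, symmetric weights $\pm1$, and any joint law of in-degree and threshold with finite degree moments and a positive fraction of constant nodes. Below the line, the numbers of nonfrozen nodes and of attractors are bounded in probability. Above it, the number of attractors diverges in probability. Those with period at most $n$ and macroscopically separated states obey a random map law: their number is asymptotic to $\mathcal A\ln n$, with an explicit random integer $\mathcal A$, when first the network size and then $n$ tend to infinity. For Poisson in-degrees independent of the thresholds, we determine the size of the frozen core for all but countably many connectivities. For a homogeneous absolute threshold $h\le1$, the nonfrozen fraction grows from zero with exponent $1/2$. For every $h\ge2$ it jumps at the critical line, although the annealed Hamming distance is continuous there, and the jump tends to $1$ as $h\to\infty$.
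\end{abstract}

\maketitle

\section{Introduction}

A deterministic network of $N$ binary units ends up on a periodic orbit. In models of gene regulation these attractors stand for cell types, and the nodes that take one and the same value on all of them form the \emph{frozen core}. Since Kauffman's work \cite{Kauffman}, order and chaos in random networks have been described in these terms. The boundary between the phases, however, is usually located by another method. The annealed approximation \cite{DP} redraws the network at every step and asks whether one flipped spin damages, on average, more or less than one other spin. For Random Threshold Networks (RTN) this was done in \cite{Kurten,RB}. Rohlf \cite{Rohlf} extended the calculation to nonzero and inhomogeneous thresholds. He obtained the critical connectivity $K_c\sim h^2/(2\ln h)$ for a large absolute threshold $h$, and found that spreading the thresholds increases damage below a second connectivity $K_d$.

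The classical justification of the annealed approximation covers initial states independent of the network and times of order $\ln N$ \cite{DW,HN}. States on attractors are selected by the network itself, so this justification does not apply to them. The usual route to the frozen core is instead to propagate the values of the constant nodes \cite{Flyvbjerg,SS}, and rigorous work on two-input networks rests on such forcing arguments \cite{Lynch}. M\"oller and Drossel \cite{MD} showed by simulation and mean-field theory that this procedure can stop far short of the frozen core in critical biased Boolean networks. We shall see that its mean-field recursion also gives the wrong answer for RTN with $h\ge2$ just below $K_c$.

In the chaotic phase, attractors are expected to resemble those of a random map, which has on average $1/L$ cycles of length $L$ \cite{DFmap}. Bastolla and Parisi \cite{BP} derived this picture within the annealed approximation. Exact calculations have concerned ensemble averages \cite{ST}. Recently, Marcus, Turner, Bunin and Derrida \cite{MTBD} computed two moments of the number of fixed points in several sparse models, related clusters of fixed points to short loops, and obtained the distribution of their number in the frozen phase. Such moments stay bounded in the chaotic phase, and they do not show that a typical network has more than one attractor.

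In this paper, we determine how the attractors change across the critical line, under the assumptions of Sec.~\ref{sec:model}. First, we show that all but a bounded number of nodes are frozen in the entire annealed ordered phase. Second, we prove a random map law for short, well separated cycles in the entire chaotic phase. It implies that the number of attractors and their longest period diverge. Third, we locate the nonfrozen fraction at the \emph{first} crossing of Flyvbjerg's self-consistency map with the diagonal.

Last, for Poisson in-degrees independent of the thresholds, we find that the frozen core can collapse discontinuously. The criterion is closely related to the effect behind Rohlf's $K_d$: the collapse is discontinuous if spreading the thresholds by $\pm2$ increases the damage at $K_c$. Discontinuities are known for cores defined by decimation algorithms \cite{Correale}, and in models whose annealed dynamics has a first-order transition \cite{MTBD}. Here the true frozen core jumps while the annealed order parameter is continuous.

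\section{Random Threshold Networks}\label{sec:model}

Each node $i\in\{1,\dots,N\}$ independently receives a \emph{mark} $\theta=(k,h,c_1,\dots,c_k)$ and inputs $j(i,1),\dots,j(i,k)$. The in-degree $k$ and the absolute threshold $h$ are nonnegative integers with a joint law that does not depend on $N$. Given these, the weights $c_r$ are independent uniform signs and the inputs are independent uniform nodes. A state $x\in\{\pm1\}^N$ is updated synchronously by
\begin{equation}
F_i(x)=f_{\theta_i}\big(x_{j(i,1)},\dots,x_{j(i,k_i)}\big),\qquad
f_\theta(s)=\operatorname{sgn}\Big(\sum_{r=1}^k c_rs_r-h\Big),
\end{equation}
with $\operatorname{sgn}0=-1$. We write $K=\E k$. \emph{Throughout, we assume that all moments of $k$ are finite and that $\Prob(k\le h)>0$.} The second condition says that some nodes are constant. Correlations between $k$ and $h$ are allowed.

An \emph{attractor} is a periodic orbit of $F$. Let $U$ be the set of nodes that take both values on the set of all periodic states. Its complement is the frozen core. Distances between states are Hamming distances divided by $N$, and ``whp'' means with probability tending to $1$ as $N\to\infty$.

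An input slot is \emph{pivotal} if flipping its spin changes the output. This has probability $p_s(k,h)$, the probability that a sum of $k-1$ uniform signs lies in $\{h,h+1\}$. The annealed critical line is $\lambda=1$, where
\begin{equation}
\lambda=\E\,[\,k\,p_s(k,h)\,].
\end{equation}
If two fixed states have overlap $q=N^{-1}\sum_ix_ix_i'$, the mean overlap of their images is
\begin{equation}
\Psi(q)=\E\sum_{S\subseteq\{1,\dots,k\}}\hat f_\theta(S)^2q^{|S|}.
\end{equation}
Here $\hat f_\theta$ denotes the Fourier--Walsh coefficients; the cross terms vanish because the weights are symmetric. Thus $\Psi$ is a probability generating function with $\Psi(0)>0$ and $\Psi'(1)=\lambda$. Let $q_*$ be its least fixed point in $[0,1]$. The annealed distance $d_*=(1-q_*)/2$ is positive exactly when $\lambda>1$. In that case $\kappa:=\Psi'(q_*)<1$.

Next, leave each input slot free with probability $u$ and fix the other spins. Let $\psi(u)$ be the probability that the output is not determined. This is Flyvbjerg's map \cite{Flyvbjerg}. It is continuous and nondecreasing, with $\psi(0)=0$, $\psi'(0)=\lambda$ and $\psi(1)<1$. We set
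\begin{equation}
u_-=\inf\{u>0:\psi(u)\le u\},\qquad u_+=\inf\{u>0:\psi(u)<u\}.
\end{equation}
For $\lambda>1$, the number $u_-$ is the least positive root of $\psi(u)=u$, and $u_+=u_-$ if $\psi$ crosses the diagonal there.

In \cite{Rohlf} each link is present with probability $K/N$. Take $k$ Poisson and independent of $h$, and condition on the absence of repeated inputs, an event whose probability tends to $e^{-K^2/2}$. This gives independent links with probability $K/(N+K)$, which is within $o(1)$ in total variation of Rohlf's ensemble. All our statements that hold whp, and all statements of boundedness in probability, therefore hold in that ensemble too.

\section{Attractors on both sides of the critical line}

\subsection{The ordered phase}

\begin{theorem}\label{thm:ordered}
If $\lambda<1$, there are $C,c>0$ such that $\limsup_{N\to\infty}\Prob(|U|\ge n)\le Ce^{-cn}$ for all $n$. In particular, the number of attractors and their maximal period are bounded in probability.
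\end{theorem}

The second assertion follows because there are at most $2^{|U|}$ periodic states. The difficulty is to exclude attractors that can be reached only from exceptional initial states. An entropy argument (Appendix~\ref{app:entropy}) shows that every orbit comes close to one particular subcube of the state space. We then enlarge this subcube slightly, so that it is invariant and contains all attractors at once (Appendix~\ref{app:trap}).

\subsection{A random map law in the chaotic phase}

Let $\lambda>1$. We call an attractor \emph{separated} if its distinct states are at mutual distance at least $d_*/2$. Let $X_n$ be the number of separated attractors of period at most $n$. Put
\begin{equation}
\omega=\E\,[\,k\,(1-u_-)^{k-1}p_s(k,h)\,].
\end{equation}
We show in Appendix~\ref{app:tree} that $\omega<1$. Consider an auxiliary network of disjoint loops, in which each node copies or negates its predecessor. For each length $\ell\ge1$, the numbers of loops with an even and with an odd number of negations are Poisson with mean $\omega^\ell/(2\ell)$, all independently. This network is almost surely finite. Let $\mathcal A\ge1$ be its number of attractors, with $\mathcal A=1$ if it is empty.

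\begin{theorem}\label{thm:count}
If $\lambda>1$, then for every bounded Lipschitz function $\varphi$,
\begin{equation}
\lim_{n\to\infty}\limsup_{N\to\infty}\big|\E\varphi(X_n/\ln n)-\E\varphi(\mathcal A)\big|=0 .
\end{equation}
The number of attractors and their maximal period tend to infinity in probability.
\end{theorem}

As far as this count is concerned, the network behaves like $\mathcal A$ random maps. The auxiliary loops correspond to loops of the RTN whose side inputs are frozen exactly at threshold. The proof (Appendix~\ref{app:cycles}) is a second moment argument conditioned on the short loops of the network.

\subsection{Size of the frozen core}

\begin{theorem}\label{thm:core}
Let $\lambda>1$ and $\epsilon>0$. Whp $|U|\le(u_++\epsilon)N$, and there is an attractor on which at least $(u_--\epsilon)N$ nodes change their state. In particular, if $u_-=u_+$, then $|U|/N\to u_-$ in probability.
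\end{theorem}

The upper bound comes from the invariant subcube, and the lower bound from the attractors of Theorem~\ref{thm:count}. By contrast, the recursion that propagates the values of constant nodes iterates $\psi$ from $u=1$, and so finds the \emph{largest} root.

\subsection{Order of the transition}

Now let $k$ be Poisson with mean $K$ and independent of $h$. We fix the law of $h$ and vary $K$. With the modified Bessel functions $I_s$, put $\pi_s=e^{-K}I_s(K)$ and $\lambda_s=K(\pi_s+\pi_{s+1})$ for $s\in\mathbb Z$. Then $\lambda=\E\lambda_h$.

\begin{theorem}\label{thm:order}
For Poisson in-degrees independent of the thresholds, $\lambda'(K)>0$, and $\lambda=1$ at a unique $K_c$. We have $u_-=u_+$ for all but countably many $K>K_c$. Let
\begin{equation}\label{eq:B}
B=\frac{K_c^2}{4}\,\E\,[\lambda_{h-2}-2\lambda_h+\lambda_{h+2}]\Big|_{K=K_c}.
\end{equation}
\begin{enumerate}
\item[(a)] If $B<0$, then $u_\pm\sim\sqrt{6\lambda'(K_c)(K-K_c)/|B|}$ as $K\downarrow K_c$.
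\item[(b)] If $B>0$, the jump $\inf_{K>K_c}u_-$ is positive.
\item[(c)] For a homogeneous threshold, $B<0$ if $h\le1$ and $B>0$ if $h\ge2$. The jump tends to $1$ as $h\to\infty$.
\item[(d)] For Poisson thresholds, $B<0$ if their mean is small enough and $B>0$ if it is large enough.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bessel}. In all cases $d_*\to0$ as $K\downarrow K_c$, because $\Psi$ is continuous in $K$ and $\Psi(q)>q$ on $[0,1)$ at $K_c$. For a large homogeneous threshold, an arbitrarily small change of $K$ thus takes the network from a bounded number of nonfrozen nodes to nearly $N$, while the annealed distance stays near zero. When $B>0$, the equation $\psi(u)=u$ already has a positive root slightly below $K_c$. Theorem~\ref{thm:ordered} shows that this root does not describe the attractors.

\section{Discussion}

The condition $\lambda=1$ is derived from one update of one flipped spin. We have shown that it also separates boundedly many from unboundedly many attractors, and boundedly many from extensively many nonfrozen nodes. This remains true when thresholds and in-degrees are correlated, provided $\lambda$ is computed from their joint law. The order of the transition depends on more than $\lambda$. By Theorem~\ref{thm:order}, it changes along the critical line of \cite{Rohlf}, both for homogeneous and for Poisson thresholds.

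Several questions remain open. Our theorems do not describe the attractors at $\lambda=1$ itself. The period in Theorem~\ref{thm:count} is fixed before $N\to\infty$, so we do not obtain the exponentially long attractors predicted in \cite{BP}. We also do not estimate basin sizes in the chaotic phase. The upper bound of Theorem~\ref{thm:core} holds for all attractors together, but the attractor that gives the lower bound need not be the one reached from a random initial state.

\appendix

\section{Magnetizations on the input tree}\label{app:tree}

As for any such generating function, $\Psi^t(q)\to q_*$ for $q\in[0,1)$. Moreover, \emph{the only periodic points of $\Psi$ in $[-1,1]$ are $q_*$ and $1$}. Indeed, write $\Psi(q)=\sum_np_nq^n$. Then
\[
\frac{\Psi(q)-q_*}{q-q_*}=\sum_np_n\sum_{j<n}q^jq_*^{\,n-1-j}.
\]
The right side equals $\min(\lambda,1)$ at $q=1$. Its modulus is less than $1$ on $[-1,1)$, since $q_*>0$ and since $\lambda\ge1$ forces $p_n>0$ for some $n\ge2$.

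We use two extensions of $f_\theta$. One is the multilinear extension $\tilde f_\theta$ to $[-1,1]^k$. The other, still written $f_\theta$, acts on $\{+1,-1,*\}^k$. It returns the common value of $f_\theta$ over all ways of filling in the stars, or $*$ if there is no common value.

Let $\mathcal T$ be the marked Galton--Watson tree in which the children of a vertex are its inputs. Let $\mathcal F_t$ be generated by the marks at depths less than $t$, except for the weights of the edges that come from depth $t$. Put $0$ at depth $t$, apply the functions $\tilde f_\theta$ up to the root, and call the result $m^{(t)}$. It is $\mathcal F_t$-measurable. Suppose that we put i.i.d.\ values in $[-1,1]$ at depth $t$ instead, independently of the marks above them. Multiplied by the last weights, they are independent and centered given $\mathcal F_t$. By multilinearity,
\begin{equation}\label{eq:condmean}
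\E[\text{root value}\mid\mathcal F_t]=m^{(t)}.
\end{equation}
In particular $m^{(t)}$ is a bounded martingale. Its limit $m$ is the local magnetization, studied for Kauffman networks in \cite{DFmag}. It satisfies $m=\tilde f_\theta(m_1,\dots,m_k)$, where $m_r$ belongs to the $r$th subtree. Also $\E m^2=\lim\Psi^t(0)=q_*$.

Set $\xi=m$ if $|m|=1$ and $\xi=*$ otherwise, and let $u_0=\Prob(\xi=*)$.

\begin{lemma}\label{lem:tree}
We have $\xi=f_\theta(\xi_1,\dots,\xi_k)$ and $\psi(u_0)=u_0$. If $\lambda\le1$, then $u_0=0$. If $\lambda>1$, then $u_0=u_-$.
\end{lemma}

\begin{proof}
The number $m$ is an average of $f_\theta$ that gives positive weight exactly to the fillings of $(\xi_1,\dots,\xi_k)$. This proves the first two claims. Since $\E m^2=q_*$, we have $u_0>0$ exactly when $\lambda>1$, and then $u_0\ge u_-$.

For the converse, put at depth $t$ independent values equal to $0$ with probability $u_-$ and to $1$ otherwise. The root value $b_t$ satisfies $\Prob(|b_t|<1)=\psi^t(u_-)=u_-$. By Eq.~(\ref{eq:condmean}),
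\[
\E(b_t-m^{(t)})^2=\Psi^t(1-u_-)-\Psi^t(0)\to0 .
\]
Thus $b_t\to m$ in probability, and $\Prob(|m|<1)\le u_-$.
\end{proof}

Let $\lambda>1$ and $\partial_r=\partial_r\tilde f_\theta(m_1,\dots,m_k)$. This is $c_r$ times the probability that slot $r$ is pivotal when the other spins are independent with means $m_j$. Its modulus depends neither on $c_r$ nor on $m_r$. It equals $1$ exactly when all other $m_j$ are $\pm1$ and their weighted sum lies in $\{h,h+1\}$. Put $\kappa_s=\E\sum_r\partial_r^s$. The symmetry of the weights and the Fourier expansion give
\begin{equation}\label{eq:kappas}
\kappa_s=0\ \ (s\text{ odd}),\qquad 0\le\kappa_s\le\kappa_2=\kappa,\qquad
\E\sum_r|\partial_r|=\lambda,\qquad \E\sum_r\mathbf 1\{|\partial_r|=1\}=\omega .
\end{equation}
In particular $\omega\le\kappa<1$.

\section{Entropy estimates}\label{app:entropy}

Replacing $h$ by $\min(h,k)$ does not change $F$, so we may assume that there are finitely many marks for each $k$. We write $H$ for entropy, $H_2$ for the binary entropy function, $D$ for relative entropy and $\|\cdot\|$ for total variation distance. We use Pinsker's inequality $D\ge2\|\cdot\|^2$ throughout.

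A \emph{local rule} on a finite alphabet $A$ is a family of maps $g_\theta:A^k\to A$. It acts on labelings $y\in A^N$ by $G_i(y)=g_{\theta_i}(y_{j(i,1)},\dots,y_{j(i,k_i)})$. Let $\nu_y$ be the empirical law of $y$. Let $\Phi\nu$ be the law of $g_\theta$ for a random mark and independent inputs of law $\nu$. The map $\Phi$ is continuously differentiable and $K$-Lipschitz. For fixed $y$, the $G_i(y)$ are i.i.d.\ with law $\Phi\nu_y$. Hence
\begin{equation}\label{eq:first}
\E\,\#\{y:G(y)=y,\ \nu_y=\nu\}=\Prob\big(\mathrm{Multinomial}(N,\Phi\nu)=N\nu\big)\le e^{-ND(\nu\|\Phi\nu)} .
\end{equation}
This is the counting formula of \cite{ST,MTBD}. It has a version for approximate fixed points.

\begin{lemma}\label{lem:approx}
Fix a local rule and $0<\delta\le1/2$. Whp every $y$ that differs from $G(y)$ at no more than $\delta N$ nodes satisfies
$2\|\nu_{G(y)}-\Phi\nu_y\|^2\le H_2(\delta)+\delta\ln|A|+\delta$.
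\end{lemma}

\begin{proof}
If $y'$ has empirical law $\nu'$, then $\Prob(G(y)=y')=e^{-N[H(\nu')+D(\nu'\|\Phi\nu_y)]}$. There are polynomially many $\nu'$, and at most $e^{NH(\nu')}$ labelings $y'$ for each. Within distance $\delta$ of each $y'$ there are at most $e^{N[H_2(\delta)+\delta\ln|A|]}$ labelings $y$. A union bound completes the proof.
\end{proof}

Given a network and a labeling $y$, choose a node $i$ uniformly. Let $\theta$ be its mark, $Y$ its label, and $\mathbf Y$ the vector of labels of its inputs. We call the law of $(Y,\theta,\mathbf Y)$ the \emph{profile} of $y$, and define
\[
\cD(y)=\E_i\,D\big(\law(\mathbf Y\mid\theta)\,\big\|\,\nu_y^{\otimes k}\big).
\]
For two labelings $z$ and $y$, the chain rule gives
\begin{equation}\label{eq:chain}
\cD(z,y)-\cD(z)=\E_i\,D\Big(\law(\mathbf Y\mid\theta,\mathbf Z)\,\Big\|\,\bigotimes_r\law(Y\mid Z=\mathbf Z_r)\Big)\ge0 .
\end{equation}
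The next bound is of the kind used in \cite{Bowen,BS}.

\begin{lemma}\label{lem:profile}
Fix $A$ and $\eta>0$. Whp there are at most $e^{\eta N}$ profiles, and each belongs to at most $\exp\{N[H(Y\mid\theta,\mathbf Y)-\cD+\eta]\}$ labelings.
\end{lemma}

\begin{proof}
Condition on the marks. Nodes with $k\le k_0$ contribute a polynomial factor to the number of candidate profiles. The others contribute at most $|A|^{\sum_i(k_i+1)\mathbf 1\{k_i>k_0\}}$. For large $k_0$ the total is whp at most $e^{\eta N/2}$.

A given profile is realized by at most $e^{NH(Y,\mathbf Y\mid\theta)}$ arrays $(y_i,\mathbf y_i)_i$. For each array, the probability that the inputs of every $i$ carry the labels $\mathbf y_i$ is $\prod_i\nu_y^{\otimes k_i}(\mathbf y_i)=e^{-N[H(\mathbf Y\mid\theta)+\cD]}$. Apply Markov's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:most}
Fix a local rule, $\epsilon>0$ and $T_0$. There is $T\ge T_0$ such that whp the empirical laws $\nu_t$ of every orbit $y(t)=G^t(y(0))$ satisfy $T^{-1}\sum_{t<T}\|\nu_{t+1}-\Phi\nu_t\|^2\le\epsilon$.
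\end{lemma}

\begin{proof}
Suppose not. For each $T\ge T_0$ we can then choose a network of size $N\ge T$ that has a violating orbit and also the following properties, each of which holds whp.
\begin{itemize}
\item Lemma~\ref{lem:profile} holds with $\eta=1/T$ for the alphabets $A,A^2,\dots,A^T$.
\item The empirical law of the marks is within $1/T$ of their true law.
\item The mean in-degree and the mean squared out-degree are at most a constant $C$.
\item For all but a fraction $1/T$ of the pairs of nodes, the input neighborhoods of depth $T$ are disjoint trees.
\end{itemize}
These networks and orbits are now fixed, and $o(1)$ refers to $T\to\infty$.

\emph{Step 1: approximation by product measures.} We condition on the labels at a few random times, an adaptation of the pinning method \cite{Montanari,RT}. Let $t,t_1,t_2,\dots$ be independent and uniform on $\{0,\dots,T-1\}$, and let $\langle\cdot\rangle$ denote the average over them. A bounded shift of finitely many of these times changes the average of a bounded quantity by $o(1)$. Put $Y_t=y_i(t)$ and $Z^l=z_i^l=(Y_{t_1},\dots,Y_{t_l})$. Pass to a subsequence along which all the limits
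\[
\mathsf h_l=\lim\langle H(Y_t\mid Z^l)\rangle,\qquad \mathsf d_l=\lim\langle\cD(z^l)\rangle
\]
exist. The $\mathsf h_l$ decrease to a limit $\mathsf h$, and the $\mathsf d_l$ increase. In the labeling $(y(0),\dots,y(T-1))$, the mark and the inputs of a node determine all entries but the first. Lemma~\ref{lem:profile} and Eq.~(\ref{eq:chain}) therefore give $\mathsf d_l\le\ln|A|$. Hence $\mathsf d_{l+1}-\mathsf d_l\to0$.

Let $Z'=(Z^l,\theta,\mathbf Z^l)$. For fixed $l$ its entropy is bounded, since the mean in-degree is bounded. For $n$ fresh random times $s_1,\dots,s_n$,
\[
n\mathsf h-o(1)\le\langle H(Y_{s_1},\dots,Y_{s_n})\rangle\le\langle H(Z')\rangle+n\langle H(Y_t\mid Z')\rangle .
\]
As $n$ is arbitrary, $\liminf\langle H(Y_t\mid Z')\rangle\ge\mathsf h$. On the other hand, $(\theta,\mathbf Z^l)$ determines $Y_{t_1+1},\dots,Y_{t_l+1}$, so $\langle H(Y_t\mid\theta,\mathbf Z^l)\rangle\le\mathsf h_l+o(1)$. Consequently, both $\law(Y_{t+1}\mid Z^l)$ and $\law(Y_{t+1}\mid\theta,\mathbf Z^l)$ are within mean distance $\sqrt{\mathsf h_l-\mathsf h}+o(1)$ of $\law(Y_{t+1}\mid Z')$.

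Put $p_t(i)=\law(Y_t\mid Z^l=z_i^l)$. For an array $p$ of laws on $A$, let $\tilde G_i(p)$ be the law of $g_{\theta_i}$ at independent inputs with laws $p(j(i,r))$. By Eq.~(\ref{eq:chain}), $\law(Y_{t+1}\mid\theta,\mathbf Z^l)$ is within mean distance $\sqrt{\mathsf d_{l+1}-\mathsf d_l}+o(1)$ of $\tilde G_i(p_t)$. Thus $p_{t+1}$ is close to $\tilde G(p_t)$. By the Cauchy--Schwarz inequality and the bound on the out-degrees,
\[
\E_i\|\tilde G_i(p)-\tilde G_i(p')\|\le\big(C\,\E_i\|p(i)-p'(i)\|\big)^{1/2}.
\]
Writing $p_s'=\tilde G^s(p_t)$, we obtain by induction, for every fixed $s$,
\begin{equation}\label{eq:track}
\lim_{l\to\infty}\limsup_{T\to\infty}\big\langle\E_i\|p_s'(i)-p_{t+s}(i)\|\big\rangle=0 .
\end{equation}

\emph{Step 2: resampling.} Fix $L$. Given $i$, let $Y_0',\dots,Y_L'$ be independent with laws $p_0'(i),\dots,p_L'(i)$. Let $\nu_s'$ be the law of $Y_s'$.

For $s<L$, draw a labeling with independent coordinates of laws $p_s'(i)$, and run $G$ for $L-s$ steps. At a node whose input neighborhood is a tree, the values at different steps depend on disjoint sets of initial coordinates. They are therefore independent, with laws $p_s'(i),\dots,p_L'(i)$. Nodes with disjoint neighborhoods have independent histories. By Chebyshev's inequality, two things hold with probability $1-o(1)$. The empirical law of the histories is within $o(1)$ of the law of $(Y_s',\dots,Y_L')$, and the labeling drawn has probability at most $e^{-N[H(Y_s'\mid i)-o(1)]}$. All these errors are uniform in the random times.

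Hence there are at least $e^{N[H(Y_s'\mid i)-o(1)]}$ such labelings by histories. The same bound holds for those of some single profile. For this profile, the conditional entropy in Lemma~\ref{lem:profile} is at most $H(Y_s'\mid Y_{s+1}',\dots,Y_L')+o(1)$, since the mark and the inputs determine the later entries. Data processing gives $\cD\ge2\|\nu_{s+1}'-\Phi\nu_s'\|^2-o(1)$. Lemma~\ref{lem:profile} thus yields
\[
2\|\nu_{s+1}'-\Phi\nu_s'\|^2\le H(Y_s'\mid Y_{s+1}',\dots,Y_L')-H(Y_s'\mid i)+o(1).
\]
Sum over $s<L$ and add $H(Y_L')-H(Y_L'\mid i)\ge0$ on the right. For $l_0\le l$ this gives
\begin{align*}
2\sum_{s<L}\|\nu_{s+1}'-\Phi\nu_s'\|^2
&\le H(Y_0',\dots,Y_L')-\sum_{s\le L}H(Y_s'\mid i)+o(1)\\
&\le l_0\ln|A|+\sum_{s\le L}\big[H(Y_s'\mid Z^{l_0})-H(Y_s'\mid i)\big]+o(1).
\end{align*}
Average over the times, and let $T\to\infty$ and then $l\to\infty$. By Eq.~(\ref{eq:track}) and uniform continuity, we may replace $p_s'$ by $p_{t+s}$. Then $\nu_s'$ becomes $\nu_{t+s}$, and each bracket becomes $H(Y_{t+s}\mid Z^{l_0})-H(Y_{t+s}\mid Z^l)$. Since the orbits violate the claim,
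\[
2L\epsilon\le l_0\ln|A|+(L+1)(\mathsf h_{l_0}-\mathsf h).
\]
Dividing by $L$, and letting $L\to\infty$ and then $l_0\to\infty$, gives a contradiction.
\end{proof}

\section{A subcube that contains all attractors}\label{app:trap}

We identify $w\in\{+1,-1,*\}^N$ with the subcube of states obtained by filling in its stars. Its \emph{density} is its fraction of stars, and $w\vee w'$ is the smallest subcube containing $w$ and $w'$. The three-valued functions $f_\theta$ extend $F$ to subcubes. This extension is monotone under inclusion, and $F(w)$ contains the image of every state in $w$.

\begin{lemma}\label{lem:near}
For every $\eta>0$ there is whp a subcube $z$ with the following properties.
\begin{enumerate}
\item[(a)] Its density is at most $u_0+2\eta$.
\item[(b)] The set $S=\{i:F_i(z)\ne z_i\}$ has at most $(K+2)\eta N$ elements.
\item[(c)] Every attractor has a state $x$ for which $z\vee x$ differs from $z$ at no more than $3\eta N$ nodes.
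\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_i$ record the marks at depths less than $R$ in the unfolded input tree of $i$, with every vertex of in-degree greater than $R$ replaced by a blank leaf. These labels lie in a finite alphabet. They form a fixed point of a local rule, because $\tau_i$ is determined by $\theta_i$ and the labels of the inputs of $i$.

As $R\to\infty$, the labels $\tau(\mathcal T)$ generate the $\sigma$-field of $\mathcal T$. So for large $R$ there is a function $\hat\xi$ with $\Prob(\hat\xi(\tau(\mathcal T))\ne\xi)\le\eta$. Put $z_i=\hat\xi(\tau_i)$. Claims (a) and (b) follow from Lemma~\ref{lem:tree} and the law of large numbers for neighborhoods of bounded depth.

For (c), consider the local rule acting on the pairs $(\tau_i,x_i)$. For $n>R$ and any $\nu$, the law $\Phi^n\nu$ is that of $(\tau(\mathcal T),X)$, where $X$ is the root spin produced by i.i.d.\ spins at depth $n$. By Eq.~(\ref{eq:condmean}),
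\[
\Prob\big(\hat\xi\notin\{*,X\}\big)=\E\big[\mathbf 1\{\hat\xi\ne*\}\,(1-\hat\xi m^{(n)})/2\big].
\]
This does not depend on $\nu$, and it is at most $2\eta$ for large $n$. Fix such an $n$, and apply Lemma~\ref{lem:most} with $T_0=2n$ and small $\epsilon$. On every orbit, some block of $n$ consecutive steps has squared errors summing to at most $2n\epsilon$. Since $\Phi$ is Lipschitz, $\|\nu_{t+n}-\Phi^n\nu_t\|\le\eta$ for some $t$. Starting the orbit on the given attractor proves (c).
\end{proof}

\begin{lemma}\label{lem:trap}
If $0<v<1$ and $\psi(v)<v$, there is whp a subcube $w$ of density at most $v$ that contains all periodic states and satisfies $F(w)\subseteq w$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tree}, $u_0<v$. For $\delta>0$ put $T=\lceil1/\delta\rceil+1$. Let $A$ consist of the words $(w_0,\dots,w_T)$ over $\{+1,-1,*\}$ that are nondecreasing under inclusion, so that $|A|=2T+3$. Consider the local rule on $A$ with output
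\[
\big(f_\theta(\mathbf w_0),\,f_\theta(\mathbf w_0),\,f_\theta(\mathbf w_1),\dots,f_\theta(\mathbf w_{T-1})\big),
\]
where $\mathbf w_s$ lists the $s$th letters of the inputs. Lemma~\ref{lem:approx}, applied with $2\delta$, bounds the total variation error by a number $e(\delta)$. Since $|A|=O(1/\delta)$, we have $e(\delta)\to0$ as $\delta\to0$. Fix $\delta$ with
\[
\psi(v+\delta)+\delta+e(\delta)<v .
\]
Whp the mean squared out-degree is at most a constant $C$. Take $z$ and $S$ from Lemma~\ref{lem:near}, with $\eta$ so small that $u_0+2\eta\le v$ and $(K+5)\eta+\sqrt{3C\eta}\le\delta$. The rest of the argument is deterministic.

Call $w$ \emph{good} if $w\supseteq z$, its density is at most $v$, and $F_i(w)=w_i$ for $i\notin S$. The subcube $z$ is good. We show that for every good $w$ and every attractor there is a good $w'\supseteq w$ that contains the attractor and satisfies $F(w')\subseteq w'$. Adding the attractors one at a time then proves the lemma.

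Choose $x$ on the attractor as in Lemma~\ref{lem:near}(c). Define the increasing sequence
\[
w(0)=w\vee x,\qquad w(s+1)=w(0)\vee F(w(s)),
\]
and let $v_s$ be the density of $w(s)$. The set $S_1$ where $w(0)$ differs from $w$ has at most $3\eta N$ elements, so $v_0\le v+\delta$. Outside $S\cup S_1$ we have $F_i(w(s))\supseteq F_i(w)=w_i(0)$, and hence
\begin{equation}\label{eq:offS}
w_i(s+1)=F_i(w(s))\qquad(i\notin S\cup S_1).
\end{equation}

Call $s$ \emph{slow} if $v_{s+1}-v_s\le\delta$. Time $0$ is slow. Indeed, only nodes of $S\cup S_1$ and nodes with an input in $S_1$ can change at this step, and there are at most $\sqrt{3C\eta}\,N$ of the latter.

Given $s$, let $s_0\le s$ be the last slow time. Then $s-s_0<1/\delta$, because densities are at most $1$. Label node $i$ by $(w_i(s_0),\dots,w_i(s_0+T))$. By Eq.~(\ref{eq:offS}), the rule above fixes this label unless $i\in S\cup S_1$ or $w_i(s_0)\ne w_i(s_0+1)$. There are at most $2\delta N$ such nodes. Lemma~\ref{lem:approx}, read at letter $s-s_0+1$, shows that $F(w(s))$ has density at most $\psi(v_s)+e(\delta)$. Thus
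\[
v_{s+1}\le\psi(v_s)+e(\delta)+\delta,
\]
and by induction $v_s\le v$ for all $s\ge1$.

The limit $w'$ satisfies $w'=w\vee x\vee F(w')$. In particular $F(w')\subseteq w'$, so $w'$ contains the whole attractor. Since $x$ is the image of a state on the attractor, $x\in F(w')$. For $i\notin S$ we also have $w_i=F_i(w)\subseteq F_i(w')$. Hence $w_i'=F_i(w')$ for $i\notin S$, and $w'$ is good.
\end{proof}

The set $U$ lies among the stars of $w$. Taking $v$ close to $u_+$ proves the upper bound in Theorem~\ref{thm:core}.

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Choose $\lambda<\lambda_1<1$ and $v>0$ with $\psi(u)\le\lambda_1u$ on $[0,v]$. Take $w$ from Lemma~\ref{lem:trap}. The subcubes $F^t(w)$ decrease to a subcube that is fixed by $F$ and still contains all periodic states. It has between $|U|$ and $vN$ stars.

For the three-valued rule, $\Phi\nu$ depends only on $\nu(*)$, by the symmetry of the weights. Summing Eq.~(\ref{eq:first}), we find that the mean number of fixed subcubes with exactly $n\le vN$ stars is
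\[
\Prob\big(\mathrm{Bin}(N,\psi(n/N))=n\big)\le(\lambda_1e^{1-\lambda_1})^n,
\]
by the Chernoff bound. Since $\lambda_1e^{1-\lambda_1}<1$, summation over $n$ completes the proof.
\end{proof}

\section{Counting periodic orbits}\label{app:cycles}

In this appendix $\lambda>1$. We follow the idea of small subgraph conditioning \cite{RW,Janson}.

\subsection{The first moment}

Let $\sigma$ be a permutation of a finite set $I$ of replicas. On $A=\{\pm1\}^I$ take the local rule whose component $\sigma a$ is $f_\theta$ applied to component $a$ of the inputs. Its fixed points are the families $y=(x^a)_{a\in I}$ with $F(x^a)=x^{\sigma a}$. Let $\Omega_\sigma$ be the number of those that are separated, meaning that all mutual distances are at least $d_*/2$. We use the subscript $L$ when $\sigma$ is one cycle of length $L$. Then
\[
X_n=\sum_{L\le n}\Omega_L/L .
\]
Let $\mu$ be the law of spins $(s^a)_{a\in I}$ that are independent with mean $m$, given $\mathcal T$. The recursion for $m$ gives $\Phi\mu=\mu$. The law $\mu$ has full support, because $u_0>0$.

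\begin{lemma}\label{lem:fixed}
If $\Phi\nu=\nu$, then each overlap $q_{ab}=\E_\nu s^as^b$ is $q_*$ or $1$. If moreover $q_{ab}=q_*$ for all $a\ne b$, then $\nu=\mu$. The derivative $J$ of $\Phi$ at $\mu$ has spectral radius at most $\kappa$, and
\[
\tr J^\ell=\sum_{S\ne\emptyset,\ \sigma^\ell S=S}\kappa_{|S|}^{\,\ell}.
\]
\end{lemma}

\begin{proof}
The relation $q_{\sigma a,\sigma b}=\Psi(q_{ab})$ makes $q_{ab}$ a periodic point of $\Psi$. This proves the first claim.

Use the moments $\hat\nu(S)=\E_\nu\prod_{a\in S}s^a$, $S\ne\emptyset$, as coordinates. The moment $\widehat{\Phi\nu}(\sigma S)$ depends only on the $\hat\nu(S')$ with $S'\subseteq S$. For i.i.d.\ inputs of law $\nu$,
\begin{equation}\label{eq:deriv}
\frac{\partial\,\widehat{\Phi\nu}(\sigma S)}{\partial\hat\nu(S)}=\E\sum_r\prod_{a\in S}\partial_r\tilde f_\theta(s_1^a,\dots,s_k^a).
\end{equation}
At $\mu$ this equals $\kappa_{|S|}$. So $J$ is block triangular, and its diagonal blocks are $\kappa_s$ times the permutation matrix of $\sigma$ on sets of size $s$. This proves the claims about $J$.

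Now let $\nu$ be a fixed point with all overlaps $q_*$. Its first moments agree with those of $\mu$, because the first moments of $\Phi\nu$ do not depend on $\nu$. Suppose that all moments of order less than $s$ agree, where $s\ge3$. Each factor in Eq.~(\ref{eq:deriv}) lies in $\{0,c_r\}$, so the modulus of the product is at most the product of two of its factors. On the segment from $\nu$ to $\mu$, the modulus of (\ref{eq:deriv}) is therefore at most $\Psi'(q_*)=\kappa$. Hence $\max_{|S|=s}|\hat\nu(S)-\hat\mu(S)|$ is at most $\kappa$ times itself, and so it vanishes.
\end{proof}

By compactness and the invertibility of $1-J$, we have $\|\nu-\Phi\nu\|\ge c\|\nu-\mu\|$ for all separated laws $\nu$, with some $c>0$. Call $y$ \emph{regular} if $\|\nu_y-\mu\|\le N^{-1/3}$. By Eq.~(\ref{eq:first}), the mean number of separated fixed points that are not regular tends to $0$.

For regular $y$ write $\nu_y=\mu+t/\sqrt N$. For bounded $t$, the local limit theorem makes the probability in Eq.~(\ref{eq:first}) asymptotic to $N^{-(|A|-1)/2}$ times a fixed Gaussian density at $(1-J)t$. Stirling's formula gives the dominating bound $CN^{-(|A|-1)/2}e^{-2c^2\|t\|^2}$. Summation over $t$ yields
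\begin{equation}\label{eq:mean}
\E\,\Omega_\sigma\to\frac1{\det(1-J)}=\exp\sum_{\ell\ge1}\frac{\tr J^\ell}{\ell}.
\end{equation}

\subsection{The effect of short loops}

A \emph{loop} is a cyclic sequence of distinct nodes, each feeding a specified slot of the next. Its \emph{decoration} consists of the marks of these nodes and the input trees at their other slots. Consider the measure of mass $K$ obtained by sampling $\mathcal T$, summing over the slots $r$ of the root, and deleting the subtree at $r$. Let $\Lambda_\ell$ be $1/\ell$ times its $\ell$-fold product, viewed as a measure on decorated loops $\gamma$ of length $|\gamma|=\ell$. Let $\Pi$ be the Poisson process of intensity $\Lambda=\sum_\ell\Lambda_\ell$.

The \emph{gain} $\alpha=\alpha(\gamma)$ is the product of the $\ell$ derivatives $\partial_r$ along the loop. By Eq.~(\ref{eq:kappas}),
\begin{equation}\label{eq:gain}
\int\alpha^s\,d\Lambda_\ell=\frac{\kappa_s^\ell}{\ell},\qquad
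\int|\alpha|\,d\Lambda_\ell=\frac{\lambda^\ell}{\ell},\qquad
\Lambda_\ell(\alpha=1)=\Lambda_\ell(\alpha=-1)=\frac{\omega^\ell}{2\ell}.
\end{equation}
With $O$ ranging over the cycles of $\sigma^{|\gamma|}$, define
\[
w_\sigma(\gamma)=\prod_O\big(1+\alpha^{|O|}\big),\qquad
W_\sigma=\lim_{R\to\infty}\prod_{\gamma\in\Pi,\ |\gamma|\le R}w_\sigma(\gamma).
\]
Expanding the product gives $\int(w_\sigma-1)\,d\Lambda_\ell=\tr J^\ell/\ell$. It also gives $|w_\sigma-1|\le2^{|I|}|\alpha|$, so $\int(w_\sigma-1)^2d\Lambda<\infty$. The partial products, divided by their means, thus form an $L^2$-bounded martingale. Hence the limit exists almost surely and in $L^2$, and $\E W_\sigma$ is the limit in Eq.~(\ref{eq:mean}). Under the weight $W_\sigma/\E W_\sigma$, the process $\Pi$ is Poisson with intensity $w_\sigma\Lambda$. For a disjoint union of permutations,
\begin{equation}\label{eq:mult}
W_{\sigma\sqcup\sigma'}=W_\sigma W_{\sigma'} .
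\end{equation}

A \emph{local function} is a bounded function of the loops of length at most $R$ and their decorations to depth $R$, for some $R$. It can be evaluated on the network or on $\Pi$.

\begin{lemma}\label{lem:loops}
For every local function $\chi$, $\E[\Omega_\sigma\chi]\to\E[W_\sigma\chi]$. Also, $\chi$ converges in law to $\chi(\Pi)$.
\end{lemma}

\begin{proof}
For regular $y$, let $\Prob_y$ be the law of the network given $G(y)=y$. By Eq.~(\ref{eq:mean}), it suffices to show that under $\Prob_y$ the decorated loops converge to the Poisson process of intensity $w_\sigma\Lambda$, uniformly in $y$. The same computation without labels gives the second claim.

Under $\Prob_y$ the nodes remain independent. Node $i$ has mark $\theta$ and inputs $j_1,\dots,j_k$ with probability
\begin{equation}\label{eq:planted}
\frac{\Prob(\theta)\,N^{-k}\,\mathbf 1\{g_\theta(y_{j_1},\dots,y_{j_k})=y_i\}}{\Phi\nu_y(y_i)} .
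\end{equation}
This is at most a constant times the unconditioned probability. So the number of loops of bounded length is tight, as are the sizes of their decorations to bounded depth. For the same reason, for fixed $n$,
\begin{equation}\label{eq:sparse}
\Prob_y(\text{some set of at most $n$ nodes spans more edges than nodes})=O(1/N).
\end{equation}

Fix a loop with a decoration of finite depth, and count its copies by summing over the labels of its vertices. It has as many vertices as edges, so the powers of $N$ cancel. A vertex with label $s$ can be placed in $(1+o(1))N\mu(s)$ ways. The factor $\mu(s)$ cancels against the denominator of (\ref{eq:planted}), except at the bottom vertices, whose marks and inputs are not prescribed. The mean number of copies therefore converges to the $\Lambda$-measure of the decorated loop, times the mean number of labelings of the loop that obey the rule when the bottom labels are i.i.d.\ with law $\mu$.

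For several loops, disjoint copies give the product of these limits. Overlapping copies have more edges than vertices and contribute $o(1)$. By the method of factorial moments, the counts converge to independent Poisson variables.

It remains to find the mean number of labelings. Generate the bottom labels by continuing the trees to infinite depth and drawing independent spins with the corresponding magnetizations. Given the trees, the spins entering the loop from the side are then independent over slots and replicas, each with the magnetization of its own tree as its mean.

Once these spins are fixed, the spin of the pair $(i,\sigma a)$ is an affine function of the spin of $(j,a)$, where $j$ precedes $i$ on the loop. The slope lies in $\{0,c_r\}$. Given the trees, the slopes are independent, with means $\partial_r$. The pairs split into closed \emph{strands}, one for each cycle $O$ of $\sigma^{|\gamma|}$, and this strand winds $|O|$ times around the loop. The number of solutions on a strand is $1$ plus the product of its slopes. Its mean is $1+\alpha^{|O|}$, and the product over the strands is $w_\sigma(\gamma)$.
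\end{proof}

\subsection{Nearby orbits}

Let $\sigma$ be a cycle of length $L$. A \emph{neighbor} of a fixed point $y=(x^a)$ is a fixed point $y'=(x'^a)$ such that $x^a$ and $x'^a$ are at distance less than $d_*/2$ for all $a$. We count $y$ among its own neighbors. For $L=1$, the connection between neighbors and short loops was described in \cite{MTBD}. We need a bound that is uniform in $L$.

Let $\zeta$ be the extinction probability of a Poisson$(\lambda)$ branching process, so that $\lambda\zeta<1$. Define
\[
V=\sum_{\gamma\in\Pi}2|\gamma|\big(\alpha^2+|\alpha|\,\zeta^{|\gamma|}\big).
\]
By Eq.~(\ref{eq:gain}), $\E V=2\sum_\ell[\kappa^\ell+(\lambda\zeta)^\ell]<\infty$.

\begin{lemma}\label{lem:neighbors}
Let $\Omega_L^{(j)}$ be the number of separated fixed points with more than $2^j$ neighbors, where $j\ge1$. For every local $\chi\ge0$,
\[
\limsup_{N\to\infty}\E[\Omega_L^{(j)}\chi]\le\E[W_L\,\chi\min(1,V/j)].
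\]
\end{lemma}

\begin{proof}
We work under $\Prob_y$ with $y$ regular.

\emph{Large differences.} Consider candidates $y'$ that differ from $y$ in exactly $n$ pairs (node, replica), with all replica distances $d_a$ below $d_*/2$. They fall into at most $(n+1)^{|A|^2}$ classes, according to the empirical law of $(y,y')$. The law of $G(y')$ is the same throughout a class. So the mean number of fixed points in a class equals the probability that $G(y')$ lies in that class, for any one of its members $y'$. This event requires $G(y')$ to differ from $y$ in exactly $n$ pairs.

The number of such pairs is a sum of independent variables in $[0,L]$. Since $\nu_y/\Phi\nu_y=1+o(1)$, its mean is $(1+o(1))N\sum_a\phi(d_a)$, where $\phi(d)=[1-\Psi(1-2d)]/2$. The function $\phi$ is concave on $[0,1/2]$, and $\phi(d_*/2)>d_*/2$. The mean is therefore at least $(1+c)n$ for some $c>0$. By the Chernoff bound, the probability is at most $e^{-c'n}$, with $c'>0$ depending on $L$. Hence, up to a probability that is arbitrarily small for large $n_0$, all neighbors have $n\le n_0$.

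\emph{Small differences.} Say that $(i',a)$ \emph{drives} $(i,\sigma a)$ if $i'$ occupies a slot of $i$ that is pivotal in $x^a$. Let $\Delta$ be the set of nodes where a neighbor with $n\le n_0$ differs from $y$. Each node of $\Delta$ has an input in $\Delta$. By Eq.~(\ref{eq:sparse}) for $n_0+1$, we may assume that no node of the network has two slots fed from $\Delta$.

A pair then differs exactly when it is driven by a differing pair. So the differing pairs consist of some strands with all slopes nonzero, together with all their descendants under driving. There are thus at most $2^M$ such neighbors, where $M$ counts the strands with all slopes nonzero that have at most $n_0$ descendants, their own pairs included.

\emph{The limit of $M$.} The count in Lemma~\ref{lem:loops} was made label by label. It shows that, in the limit and given $\Pi$, the side spins are weighted by the number of solutions. A strand that winds $b$ times therefore has all slopes nonzero with probability
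\[
\frac{|\alpha|^b+\alpha^b}{1+\alpha^b}\le2|\alpha|^b .
\]
Now explore the descendants. By (\ref{eq:planted}), the unexplored nodes independently have a given node as an input with probability $O(1/N)$. The exploration thus converges, jointly with the labeled loops, to a multitype Poisson branching process. In particular $M$ converges jointly with $\chi$.

Whatever its label, a given pair drives on average $\lambda+o(1)$ new nodes. Indeed, on summing (\ref{eq:planted}) over $i$, the factor $\nu_y/\Phi\nu_y=1+o(1)$ removes the conditioning. If a strand winds once, its pairs lie on distinct nodes. Their descendants off the strand then form $|\gamma|$ independent Poisson$(\lambda)$ trees, which are all finite with probability $\zeta^{|\gamma|}$.

A loop carries $\gcd(L,|\gamma|)\le|\gamma|$ strands. In the limit, therefore, $\E[M\mid\Pi]\le V$, and so $\Prob(M>j\mid\Pi)\le\min(1,V/j)$. Here $\Pi$ carries the weight $W_L/\E W_L$. Multiplying by $\chi$, using Eq.~(\ref{eq:mean}) and letting $n_0\to\infty$ proves the lemma.
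\end{proof}

\subsection{Summation over the periods}

\begin{lemma}\label{lem:sum}
Almost surely, $\Sigma_n:=\sum_{L\le n}W_L/L\sim\mathcal A\ln n$, where $\mathcal A$ is built from the loops of $\Pi$ with gain $\pm1$.
\end{lemma}

\begin{proof}
For a loop of length $\ell$ we have $w_L=(1+\alpha^{L/b})^b$ with $b=\gcd(L,\ell)$. By Eq.~(\ref{eq:gain}), the sum of $\alpha$ over the loops of length $\ell$ has mean $0$ and variance $\kappa^\ell/\ell$. Hence
\[
\sum_\ell\ell\Big(\sum_{|\gamma|=\ell}\alpha^2+\Big|\sum_{|\gamma|=\ell}\alpha\Big|\Big)
\]
has finite mean, and is almost surely finite. In particular only finitely many loops have $|\alpha|>1/2$.

We claim that the product of $w_L$ over the loops with $|\alpha|<1$ tends to $1$ as $L\to\infty$. Each single factor does. For $|\alpha|\le1/2$ and $L\nmid\ell$ we have $|\ln w_L|\le2\ell\alpha^2$, so dominated convergence applies. For large $L$, all loops with $L\mid\ell$ have $|\alpha|\le1/2$ and $|\ln w_L-L\alpha|\le L\alpha^2$. Their total contribution to the logarithm is bounded by the terms $\ell\ge L$ of the series above. This proves the claim.

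By Eq.~(\ref{eq:gain}), the loops with $\alpha=\pm1$ are distributed as the auxiliary network of Theorem~\ref{thm:count}. Counting solutions strand by strand shows that the product of their $w_L$ is the number of states of that network fixed by $L$ updates. This number is $\sum_{\mathcal C}|\mathcal C|\,\mathbf 1\{|\mathcal C|\text{ divides }L\}$, summed over its attractors $\mathcal C$. After division by $L$ and summation over $L\le n$, each attractor contributes $(1+o(1))\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Fix $j$ and $n$. Let $X'$ count those attractors in $X_n$ that have at most $2^j$ neighbors. This property does not depend on the choice of starting point.

Consider two separated orbits $(x^a)$ and $(x'^b)$ with periods $L,L'\le n$. Either their union is separated, or some $x^a$ and $x'^b$ are at distance less than $d_*/2$. In the second case, Eq.~(\ref{eq:first}) lets us assume that their joint empirical law is arbitrarily close to a fixed point of $\Phi$. The mean number of the remaining pairs is exponentially small. By Lemma~\ref{lem:fixed}, this fixed point has $q_{ab}=1$, and hence $q_{a+t,b+t}=1$ for all $t$. Since each orbit is separated, $L=L'$, and a time shift of the second orbit is a neighbor of the first. Up to a term of vanishing mean, therefore,
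\[
X'^2\le\sum_{L,L'\le n}\frac{\Omega_{L\sqcup L'}}{LL'}+2^jX_n .
\]
Lemmas~\ref{lem:loops} and \ref{lem:neighbors} and Eq.~(\ref{eq:mult}) now give, for local $\chi\ge0$,
\begin{align*}
\limsup_N\E[(X_n-X')\chi]&\le\E[\Sigma_n\chi\min(1,V/j)],\\
\limsup_N\E(X'\chi-1)^2&\le\E(\Sigma_n\chi-1)^2+2^j\,\E[\Sigma_n\chi^2]+2\,\E[\Sigma_n\chi\min(1,V/j)].
\end{align*}
Let $\chi(\Pi)\in[0,1]$ approximate $1/\max(\Sigma_n,1)$ in probability. Since $\Sigma_n\in L^2$, both right sides are in the limit at most
\[
\Prob(\Sigma_n<1)+2^j\,\E\frac1{\max(\Sigma_n,1)}+2\,\E\min(1,V/j).
\]
By Lemma~\ref{lem:sum}, this is arbitrarily small when first $j$ and then $n$ are taken large. For every large $n$ we can thus choose $\chi$ so that $X_n\chi$ is close to $1$ in probability for large $N$, and $\chi(\Pi)\ln n$ is close to $1/\mathcal A$ in probability. Since $\chi$ converges in law to $\chi(\Pi)$, the limit law follows.

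As $\mathcal A\ge1$, the number of attractors diverges. For fixed $L_0$, the variable $X_{L_0}$ is tight by Eq.~(\ref{eq:mean}). Hence
\begin{equation}\label{eq:long}
\lim_{n\to\infty}\liminf_{N\to\infty}\Prob(X_n>X_{L_0})=1,
\end{equation}
and the maximal period diverges as well.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:core}]
For fixed $n$, whp all separated orbits of period $L\le n$ are regular. On such an orbit, the fraction of nodes that change their state is
\[
1-\E\Big[\Big(\frac{1+m}2\Big)^L+\Big(\frac{1-m}2\Big)^L\Big]+o(1).
\]
As $L\to\infty$, the main term increases to $\Prob(|m|<1)$, which is $u_-$ by Lemma~\ref{lem:tree}. Choose $L_0$ so that it exceeds $u_--\epsilon/2$, and apply Eq.~(\ref{eq:long}).
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}\label{app:bessel}

\subsection{General thresholds}

Let $S_u$ be the difference of independent Poisson variables with means $K(1+u)/2$ and $K(1-u)/2$. When slots are free with probability $u$, the largest and the smallest possible input sums are distributed as $S_u$ and $S_{-u}$. Hence
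\[
\psi(u)=\Prob(S_u>h)-\Prob(S_{-u}>h),
\]
which is analytic in $(K,u)$ and odd in $u$. With $r=\sqrt{(1+u)/(1-u)}$ we have
\[
P_u(s):=\Prob(S_u=s)=e^{-K}r^sI_s\big(K\sqrt{1-u^2}\big).
\]
The derivatives of $\Prob(S_u>h)$ with respect to the two means are $\E P_u(h)$ and $-\E P_u(h+1)$. Therefore
\begin{align}
\psi'(u)&=\frac K2\,\E\sum_{s\in\{h,h+1\}}\big[P_u(s)+P_{-u}(s)\big],\label{eq:psiprime}\\
\partial_K\psi(u)&=\frac{\sqrt{1-u^2}}{2}\,e^{-K}\,\E\big[(r^{h+1}-r^{-h-1})I_h-(r^h-r^{-h})I_{h+1}\big],\label{eq:dK}
\end{align}
with the Bessel functions evaluated at $K\sqrt{1-u^2}$. Since $I_h>I_{h+1}$, the expression (\ref{eq:dK}) is positive for $0<u<1$. Its slope at $u=0$ is $\lambda'(K)=\E[(h+1)\pi_h-h\pi_{h+1}]>0$. Also $\lambda\le K$, and $\lambda\to\infty$ as $K\to\infty$. So $K_c$ exists and is unique.

The strict monotonicity of $\psi$ in $K$ gives
\begin{equation}\label{eq:interlace}
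u_+(K)\le u_-(K')\qquad(K<K').
\end{equation}
The open intervals $(u_-(K),u_+(K))$ are thus disjoint, and only countably many are nonempty.

We have $\partial_uP_u(s)=\frac K2[P_u(s-1)-P_u(s+1)]$. Differentiating Eq.~(\ref{eq:psiprime}) twice shows that $B=\psi'''(0)$ at $K_c$. Hence $\psi(u)/u-1$ is an analytic function of $(K,u^2)$ that vanishes at $(K_c,0)$, with partial derivatives $\lambda'(K_c)$ and $B/6$. If $B<0$, the implicit function theorem gives (a). If $B>0$, then $u_+(K_c)>0$, and Eq.~(\ref{eq:interlace}) gives (b).

\subsection{The sign of $B$}

The recurrence $\pi_{s-1}-\pi_{s+1}=2s\pi_s/K$ gives
\[
\frac{K^2}4(\pi_{s-2}-2\pi_s+\pi_{s+2})=s(s-1)\pi_s-K\pi_{s+1}=s(s+1)\pi_s-K\pi_{s-1}.
\]
Use the first form at $s=h$ and the second at $s=h+1$. Since $\lambda=1$ at $K_c$, Eq.~(\ref{eq:B}) becomes
\begin{equation}\label{eq:B2}
B=K_c\,\E\big[h(h-1)\pi_h+(h+1)(h+2)\pi_{h+1}\big]-K_c .
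\end{equation}
For a homogeneous threshold this reads
\[
B=h(h-1)+(4h+2)\beta-K_c,\qquad\beta=\frac{\pi_{h+1}}{\pi_h+\pi_{h+1}} .
\]

The sequence $\pi_s$ is log-concave, being a convolution of log-concave sequences. So the ratios $\varrho_s=\pi_{s+1}/\pi_s$ decrease. Together with $1/\varrho_s=2(s+1)/K+\varrho_{s+1}$, this gives the known bounds \cite{Amos}
\begin{equation}\label{eq:ratio}
e^{-(s+1)/K}\le\frac{K}{s+1+\sqrt{(s+1)^2+K^2}}\le\varrho_s\le\frac K{2(s+1)}\qquad(s\ge0).
\end{equation}
For $K\ge1$ we also have $\pi_0=\pi^{-1}\int_0^\pi e^{-K(1-\cos t)}dt\ge\pi^{-1}\int_0^\pi e^{-Kt^2/2}dt\ge0.398/\sqrt K$. Hence
\begin{equation}\label{eq:lower}
\lambda_h\ge0.398\sqrt K\,\big(e^{-h(h+1)/(2K)}+e^{-(h+1)(h+2)/(2K)}\big).
\end{equation}

For $h=0$, Eq.~(\ref{eq:ratio}) gives $\beta\le K_c/(K_c+2)$, so $B<0$.

For $h=1$ it gives $\beta\le K_c/(K_c+4)$, so $B\le K_c(2-K_c)/(K_c+4)$. This is negative, because $K_c=1/(\pi_1+\pi_2)>2$.

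For $h=2$, five terms of each power series give $I_2(5.5)>28.29$ and $I_3(5.5)>17.61$. Since $e^{5.5}<245$, we have $\lambda>1$ at $K=5.5$, so $K_c<5.5$. Then Eq.~(\ref{eq:ratio}) gives $\beta>K_c/15$, and $B>2-K_c/3>0$.

For $h\ge3$, evaluate Eq.~(\ref{eq:lower}) at $K=h^2$. The right side increases with $h$ and exceeds $1.006$ at $h=3$. Thus $K_c<h^2$. By Eq.~(\ref{eq:ratio}), $\beta\ge K_c/[2(K_c+h+1)]$, and so
\[
B\ge h(h-1)+\frac{(2h+1)K_c}{K_c+h+1}-K_c .
\]
The right side is concave in $K_c$. It is positive at $0$, and equals $h(h^2-1)/(h^2+h+1)>0$ at $h^2$. Hence $B>0$.

For Poisson thresholds with mean $\bar h$, the quantity $B$ is continuous in $\bar h$ and negative at $\bar h=0$. As $\bar h\to\infty$, Eq.~(\ref{eq:lower}) gives $K_c=o(\bar h^2)$. Thresholds $h\le\bar h/2$ therefore contribute at most $K_c\Prob(h\le\bar h/2)=o(1)$ to $\lambda=1$. By Eq.~(\ref{eq:B2}),
\[
B\ge\E[h(h-1)\lambda_h]-K_c\ge(1/4-o(1))\bar h^2 .
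\]
This proves (d).

\subsection{The size of the jump}

Let the threshold be homogeneous, $K=K_c$ and $h\to\infty$. Equation~(\ref{eq:lower}) gives $K/h^2\to0$. Also $K/h\to\infty$. Otherwise $\lambda\le K\,\Prob(S_0\ge h)$ would be exponentially small in $h$ along a subsequence, by the Chernoff bound.

Integrating $I_s'(x)/I_s(x)\le s/x+1$ gives $P_{\pm u}(s)\ge\pi_s(1\pm u)^se^{-Ku^2}$ for $s\ge0$. By Eq.~(\ref{eq:psiprime}) and $\lambda=1$,
\[
\psi'(u)\ge\tfrac12\big[(1+u)^h+(1-u)^h\big]e^{-Ku^2}.
\]
Put $u_1=h/(4K)$, so that $u_1\to0$ and $hu_1\to\infty$, and let $h$ be large. For $u\le4/h$ the right side is at least $[1+\binom h2u^2]e^{-Ku^2}\ge1$. For $4/h\le u\le u_1$ it is at least $\frac12e^{hu/2}\ge1$, and on $[u_1/2,u_1]$ it exceeds $16$. Thus $\psi(u)\ge u$ on $[0,u_1]$ and $\psi(u_1)\ge2h/K$. By monotonicity, $\psi(u)\ge u$ on all of $[0,2h/K]$.

For $u\ge2h/K$, the variable $S_u$ has mean at least $2h$ and variance $K$. Chebyshev's inequality gives $\psi(u)\ge1-2K/h^2$. Therefore $u_+(K_c)\ge1-2K_c/h^2\to1$. With Eq.~(\ref{eq:interlace}), this completes the proof of (c). \qed

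\end{document}
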